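# GUARANTEED EFFICIENCY OF DISTRIBUTION-FREE TESTS UNDER SKEW ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durio and Nikitin (2016) found that integrated goodness-of-fit tests have high local Bahadur efficiency under skew alternatives to five symmetric densities. We study the largest efficiency that any distribution-free test can guarantee over a whole class of densities, for fixed power and a regular skewing function. Let the level $\alpha$ and the Kullback–Leibler information $\kappa$ tend to zero, and put $a=\ln\alpha/\ln\kappa$. The guaranteed efficiency is asymptotic to $\sqrt{2\gamma_pa}$ as $a\to0$, and its distance from 1 has exact order $a^{-(2p+2)/(2p+3)}$ as $a\to\infty$. Here $p=0$ corresponds to all symmetric densities, $p=1$ to the unimodal ones, and larger $p$ to stronger shape restrictions. The constant $\gamma_p$ is computed from the covariance of the $p$-fold integrated empirical process.

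*Keywords:* integrated empirical process, Bahadur efficiency, skew alternative, minimax test.

*MSC:* 62G10, 62G20, 62C20.

## 1. Introduction

A distribution-free goodness-of-fit test applies one and the same rule to the transformed sample $F(X_1),\dots,F(X_n)$, whatever the hypothetical distribution function $F$ may be. The Kolmogorov and Cramér–von Mises tests are of this kind. So are their integrated versions, due to Henze and Nikitin [5, 6], and the $p$-fold integrated versions of Lachal [12].

Durio and Nikitin [3] examined the integrated tests under the generalized skew alternative
$$h(x,\theta)=2f(x)G(\theta x),\qquad \theta\ge0, \tag{1}$$
which extends the skew-normal model of Azzalini [2]. Here $f=F'$ is a symmetric density and $G$ is a symmetric distribution function. For five standard densities they obtained local Bahadur efficiencies between 0.79 and 1, independently of $G$.

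These values are not uniform in $f$. Even over unimodal densities their infimum is zero, see Section 6. It is therefore natural to ask what efficiency the best distribution-free test can guarantee for all $f$ at once.

We fix the power and a regular $G$, and compare sample sizes with those of the Neyman–Pearson test. The answer depends on how the small level $\alpha$ compares with the small Kullback–Leibler information $\kappa$ of the alternative. Efficiency tending to 1 can be guaranteed if and only if $\alpha$ tends to zero faster than every power of $\kappa$. If $\alpha$ tends to zero more slowly than every power of $\kappa$, the guaranteed efficiency tends to 0, and we find its exact asymptotics. Restrictions on the shape of $f$, such as unimodality, do not move this threshold. They change the constant on one side of it and the exponent on the other.

The closest earlier results concern fixed error probabilities. Acharya, Jafarpour, Orlitsky and Suresh [1] showed that testing uniformity against an unknown monotone distribution costs a factor of order $\sqrt{\ln n}$ in sample size. Wei, Wainwright and Guntuboyina [16] found the corresponding rate for the Gaussian monotone cone. Both results hold up to unspecified constant factors, so they cannot tell when the efficiency approaches 1.

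For vanishing levels, Bahadur optimality of tests against wide classes of alternatives is classical, see [14] and [13]. Intermediate efficiency [11] and the optimality results of [9] concern individual sequences of alternatives. The second-order loss in Bahadur's setting is known for finite-dimensional exponential families [10].

Several of our tools are borrowed. Sparse priors with an optimized amplitude come from the minimax theory of Ingster and Suslina [8], and likelihood ratios averaged over scales were used by Walther [15]. The covering and packing arguments follow Yang and Barron [17]. A related cube-root bound for online estimation of monotone densities is given in [7].

Section 2 introduces the classes of densities and the inequality behind the exact constant. The main theorem is stated in Section 3 and proved in Sections 4 and 5. Numerical values are collected in Table 1 of Section 6. Section 7 gives the conditions of uniform optimality and treats the case where $f$ is fixed and $G$ is unknown.

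## 2. Skew alternatives and the integrated empirical process

Let $X_1,\dots,X_n$ be a sample from (1). We test $H_0:\theta=0$. Put
$$U_i=2F(-|X_i|),\qquad S_i=\operatorname{sign}X_i,\qquad Q(u)=F^{-1}(1-u/2),\qquad w=2G-1 .$$
Observing $F(X_i)$ is equivalent to observing $(U_i,S_i)$. The variable $U_i$ is uniform on $(0,1)$, and
$$P(S_i=\pm1\mid U_i=u)=\frac{1\pm m(u)}2,\qquad m=w(q),\quad q=\theta Q .$$
We identify the alternative with the nonincreasing function $m$ and write $P_m$ and $E_m$. The likelihood ratio and the Kullback–Leibler information are
$$\mathcal L[m]=\prod_i\bigl(1+S_im(U_i)\bigr),\qquad K(m)=\int_0^1\psi(m(u))\,du,$$
where $\psi(0)=\psi'(0)=0$ and $\psi''(x)=1/(1-x^2)$. Comparing second derivatives gives
$$x^2\le2\psi(x)\le\arcsin^2x,\qquad 0\le x\le1. \tag{2}$$
Norms and inner products below are those of $L^2(0,1)$.

Fix an integer $p\ge0$. A function $q$ is *$(p+1)$-monotone* on an interval if $(-1)^jq^{(j)}\ge0$ there, in the sense of distributions, for $0\le j\le p+1$. Let $\mathcal F_0$ be the class of all symmetric densities. For $p\ge1$, let $\mathcal F_p$ consist of the symmetric unimodal densities whose function $Q$ is $(p+1)$-monotone on $(0,1)$. Unimodality makes $Q$ convex, so $\mathcal F_1$ is the class of all symmetric unimodal densities.

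Our examples will use the following observation. Let $q$ be bounded and $(p+1)$-monotone, with $q(1-)=0$, and let $q(u)+cu$ be nonincreasing for some $c>0$. Then $q$ is the function $Q$ of a bounded, compactly supported density in $\mathcal F_p$, namely the density of $S_1q(U_1)$ under $H_0$.

Consider the folded empirical process $n^{-1/2}\sum_iS_i\mathbf 1\{U_i\le t\}$. Its $p$-fold integral at $t=e^{-s}$, $s\ge 0$, divided by its null standard deviation, equals $n^{-1/2}\sum_iS_ik_s(U_i)$, where
$$k_s(u)=\sqrt{2p+1}\,e^{s/2}(1-ue^s)^p\,\mathbf 1\{u<e^{-s}\}.$$
For all real $s,t$ we have $\int_0^\infty k_sk_t\,du=R(s-t)$, with
$$R(s)=R_p(s)=(2p+1)e^{-|s|/2}\int_0^1(1-v)^p(1-ve^{-|s|})^p\,dv\le2e^{-|s|/2}. \tag{3}$$
Define
$$\Lambda(x)=\int_{\mathbb R}\bigl(e^{xR(s)}-1\bigr)ds,\qquad \gamma=\gamma_p=\min_{x>0}\frac{\Lambda(x)}{x^2}. \tag{4}$$
The ratio tends to infinity at both ends, so the minimum is attained. Fix $z>0$ such that $\Lambda(z^2)=\gamma z^4$.

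The next inequality shows that the single kernels $zk_s$ are least favorable among all their mixtures.

**Lemma 1.** *Let $\nu$ be a finite positive measure on $[0,\infty)$. Put $\mu=\int k_s\,d\nu(s)$ and $Y(s)=\langle\mu,k_s\rangle$. Then*
$$\int_{\mathbb R}\bigl(e^{zY(s)}-1\bigr)ds\ge\gamma z^2\|\mu\|^2 .$$

*Proof.* The function $R$ is the autocorrelation of $\sqrt{2p+1}\,e^{-y/2}(1-e^{-y})^p\mathbf 1\{y>0\}$. By the beta integral, its Fourier transform is a positive multiple of
$$\prod_{j=0}^p\bigl((j+\tfrac12)^2+\xi^2\bigr)^{-1}.$$
Each factor is a positive mixture of the functions $e^{-t\xi^2}$, and hence so is the product. Since $R(0)=1$, it follows that $R(s)=Ee^{-\tau s^2}$ for some positive random variable $\tau$. Two decreasing functions of $\tau$ are nonnegatively correlated, so
$$\tfrac12\bigl(R(s+t)+R(s-t)\bigr)=E\bigl[e^{-\tau s^2}e^{-\tau t^2}\cosh(2\tau st)\bigr]\ge R(s)R(t).$$
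As $Y=R*\nu$, we obtain $\frac12(Y(s+t)+Y(s-t))\ge R(t)Y(s)$.

The function $\chi(y)=(e^{zy}-1)/y$ is increasing and convex on $(0,\infty)$, and $R$ is even. Therefore
$$
\begin{aligned}
\int Y\chi(Y)\,ds&=\iint R(t)\chi(Y(s+t))\,dt\,d\nu(s)\ge\iint R(t)\chi\bigl(R(t)Y(s)\bigr)\,dt\,d\nu(s)\\
&=\int\frac{\Lambda(zY(s))}{Y(s)}\,d\nu(s)\ge\gamma z^2\int Y\,d\nu=\gamma z^2\|\mu\|^2.\qquad\square
\end{aligned}
$$

## 3. Guaranteed efficiency: general expressions

We impose two conditions on the skewing function.

*Condition 1.* The symmetric distribution function $G$ has a positive continuous density $g$ on $\mathbb R$, and $g$ is differentiable at zero.

*Condition 2.* For some $C,\delta>0$ and all $x$,
$$\frac{g(x)}{\sqrt{G(x)(1-G(x))}}\le C(1+|x|)^{-1-\delta}.$$

The normal, logistic and all Student distribution functions satisfy both. The left side in Condition 2 is the derivative of $\omega=\arcsin w$, so $\omega$ is bounded and Lipschitz. Near zero, both $w(x)$ and $\omega(x)$ equal $2g(0)x(1+O(x))$.

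Fix a power $\beta\in(0,1)$. A *distribution-free test of level $\alpha$* is a sequence $\varphi=(\varphi_n)$ of possibly randomized tests based on $(U_i,S_i)_{i\le n}$, with $E_0\varphi_n\le\alpha$. Let $N_\varphi(m)$ be the least $N$ such that $E_m\varphi_n\ge\beta$ for all $n\ge N$. Let $N_*(m)$ be the same quantity for the Neyman–Pearson tests against $m$.

Denote by $\mathcal M$ the set of alternatives (1) with $f\in\mathcal F_p$ and $K(m)=\kappa$. The *guaranteed efficiency* is
$$e_p(\alpha,\kappa)=\sup_\varphi\,\inf_{m\in\mathcal M}\frac{N_*(m)}{N_\varphi(m)}.$$
The test may depend on $\alpha,\beta,\kappa,p$ and $G$. Throughout we write
$$A=\ln(1/\alpha),\qquad L=\ln(1/\kappa),\qquad a=A/L .$$

**Theorem.** *Fix an integer $p\ge0$, a power $\beta\in(0,1)$ and a function $G$ satisfying Conditions 1 and 2.*

*(i) If $\alpha\to0$ and $\kappa\to0$ in such a way that $a\to0$, then*
$$e_p(\alpha,\kappa)\sim\sqrt{2\gamma_p\,a}.$$

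*(ii) For every $a_0>0$ there are $c,C,\varepsilon_0>0$ such that, whenever $\alpha,\kappa\le\varepsilon_0$ and $a\ge a_0$,*
$$c\,a^{-\frac{2p+2}{2p+3}}\le\frac1{e_p(\alpha,\kappa)}-1\le C\,a^{-\frac{2p+2}{2p+3}}.$$

In the proofs, $\alpha$ and $\kappa$ are sufficiently small. The positive constants $c,C$ may change from line to line and do not depend on $\alpha$, $\kappa$ or $m$. All remainder terms are uniform in $m$.

We first locate $N_*$. Let $K(m)=\kappa$ and $\xi=\ln(1+S_1m(U_1))$. Then $E_m(\xi^2\mid U_1)\asymp m^2(U_1)$ and $E_m(|\xi|^3\mid U_1)\le Cm^2(U_1)$. By (2), $\operatorname{Var}_m\xi=\sigma_m^2\kappa$ with $\sigma_m\asymp1$. Put
$$\ell_n=\ln\mathcal L[m],\qquad A_m=A+\Phi^{-1}(\beta)\,\sigma_m\sqrt A,$$
where $\Phi$ is the standard normal distribution function.

**Lemma 2.** *Fix $C_0\ge2$. Suppose that $K(m)=\kappa$, that $A/2\le n\kappa\le C_0A$, and that $\Delta=n\kappa-A_m$ satisfies $|\Delta|\ge\ln A$. Then, for small $\alpha$ and $\kappa$,*
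$$P_m\bigl(\ell_n>A+\Delta-\tfrac12|\Delta|\bigr)\ge\beta+\frac3A,\qquad P_m\bigl(\ell_n>A+\Delta+\tfrac12|\Delta|\bigr)\le\beta-\frac3A. \tag{5}$$
*Moreover,*
$$|\kappa N_*(m)-A_m|\le3\ln A. \tag{6}$$

*Proof.* By the Berry–Esseen theorem, $P_m(\ell_n>A+y)$ differs by $O(A^{-1/2})$ from the value of $\Phi$ at
$$\frac{n\kappa-A-y}{\sigma_m\sqrt{n\kappa}}=\Phi^{-1}(\beta)+\frac{\Delta-y+O(1+|\Delta|/\sqrt A)}{\sigma_m\sqrt{n\kappa}} .$$
For $y=\Delta\mp|\Delta|/2$, the last fraction has sign $\pm$ and modulus at least $c\ln A/\sqrt A$. This proves (5).

The test $\{\ell_n>A\}$ has level $\alpha$. By (5) it has power at least $\beta$ for the first $n$ with $\Delta\ge\ln A$. On the other hand, every test of level $\alpha$ has power at most $P_m(\ell_n>A-\ln A)+1/A$. This is less than $\beta$ for the last $n$ with $\Delta\le-2\ln A$. The Neyman–Pearson power is nondecreasing in $n$, and (6) follows. $\square$

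## 4. Guaranteed efficiency: moderately small levels

Here we prove part (i). Fix $\rho>0$ and define the real number $n$ by
$$n\kappa=\frac{\rho A}{\sqrt{2\gamma a}}.$$
Then $n\kappa\asymp\sqrt{AL}$, and eventually $1\le n\kappa\le L$.

In this section the sample size is a Poisson variable with mean $n$. We shall prove two statements.

- If $\rho<1$, then eventually no test of level $\alpha$ has power at least $\beta/2$ throughout $\mathcal M$.
- If $\rho>1$, then some test of level $\alpha$ has power tending to 1 uniformly on $\mathcal M$.

These imply (i). Indeed, the Poisson variable lies between $(1-\varepsilon)n$ and $(1+\varepsilon)n$ with probability tending to 1. A test can thus be transferred in either direction between Poisson and fixed sample sizes, by discarding surplus observations and accepting $H_0$ when there are too few. Finally, $N_*(m)\sim A/\kappa$ by (6).

### 4.1. Notation

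In the Poisson model, observations with $U_i$ in disjoint sets are independent, and the likelihood ratio is still $\mathcal L[m]$. The exponential formula for Poisson processes gives
$$E_m\mathcal L[m_1]=e^{n\langle m,m_1\rangle},\qquad E_m\mathcal L[m_1]\mathcal L[m_2]=e^{n\langle m,m_1+m_2\rangle+n\langle m_1,m_2\rangle}. \tag{7}$$
Put
$$b=a^{-1/4},\quad d=a^{-1/8},\quad L'=L-L^{1/4},\quad J=\lfloor L'/b\rfloor,\quad \lambda=\frac{2n\kappa}{z^2J(b-d)},\quad \pi_0=\lambda(b-d).$$
Since $J(b-d)\sim L$, we have $\lambda\asymp\sqrt a$, $\pi_0\asymp a^{1/4}$ and
$$\lambda^2L\Lambda(z^2)\sim2\rho^2A,\qquad \lambda\gamma z^2\cdot2n\kappa\sim2\rho^2A. \tag{8}$$

Let $\bar k_s(u)=k_s(u)\mathbf 1\{u>e^{-s-d}\}$. For $0\le s\le L'$ we have $k_s/\sqrt n\le C\epsilon$, where $\epsilon=\exp(-L^{1/4}/2)$. For such $s$ and real $x$, define
$$\mathcal E(s)=\mathcal L\bigl[z\bar k_s/\sqrt n\bigr],\qquad V(x)=\lambda\int_{[x,\,x+b-d]\cap[0,L']}\bigl(\mathcal E(s)-1\bigr)ds .$$
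Apart from the truncation of the kernel, the linear term of $\ln\mathcal E(s)$ is $z$ times the standardized $p$-fold integrated empirical process.

We have $V(x)\ge-\pi_0$ and $E_0V(x)=0$. Moreover, $V(x)$ depends only on the observations with $x<\ln(1/U_i)<x+b$.

### 4.2. No test succeeds when $\rho<1$

Select each index $j=0,\dots,J-1$ independently with probability $\pi_0$. For every selected $j$, draw $s_j$ uniformly from $[jb,jb+b-d]$. Put
$$\mu^\circ=z\sum k_{s_j},\qquad \bar\mu=z\sum\bar k_{s_j},\qquad \bar m=\bar\mu/\sqrt n .$$
The functions $\bar k_{s_j}$ have disjoint supports, so the average of $\mathcal L[\bar m]$ over this prior is
$$\bar{\mathcal L}=\prod_{j=0}^{J-1}\bigl(1+V(jb)\bigr).$$

Choose $r\in(0,1)$ with $(1+r)\rho^2<1$. For $x\ge-\pi_0$, Taylor's formula gives
$$(1+x)^{1+r}\le1+(1+r)x+\frac{r(1+r)}{2(1-\pi_0)}x^2 .$$
By (7), $\sum_jE_0V(jb)^2\le\lambda^2L\Lambda(z^2)$. Independence and (8) then yield
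$$E_0\bar{\mathcal L}^{1+r}\le\exp\{r(1+r)(\rho^2+o(1))A\}.$$
By Hölder's inequality, every test $\varphi$ of level $\alpha$ satisfies
$$E_0\varphi\bar{\mathcal L}\le\exp\Bigl\{-rA\Bigl(\frac1{1+r}-\rho^2-o(1)\Bigr)\Bigr\}\le e^{-cA}. \tag{9}$$

We now show that $\bar m$ is usually close to a member of $\mathcal M$. The number $N$ of selected indices is binomial with mean $2n\kappa/z^2$. Hence $|z\sqrt N-\sqrt{2n\kappa}|\le A^{1/4}$ with prior probability tending to 1. Consider this event.

The points $s_j$ are at least $d$ apart, and
$$\langle k_s-\bar k_s,k_t-\bar k_t\rangle\le Ce^{-d}e^{-|s-t|/2}.$$
Thus $\|\mu^\circ-\bar\mu\|^2\le Cn\kappa e^{-d}=o(A)$. Also $\|\bar\mu\|^2=z^2N(1-O(e^{-d}))$, and therefore $\|\mu^\circ\|=\sqrt{2n\kappa}+o(\sqrt A)$.

For $\tau\in[1/2,2]$ let
$$q(u)=\frac{\tau\,(\mu^\circ(u)+1-u)}{2g(0)\sqrt n},\qquad m=w(q).$$
By Section 2, this is an alternative (1) with $f\in\mathcal F_p$. We have $\sup q\le C\epsilon$ and $\epsilon\sqrt{n\kappa}\to0$. Condition 1 and (2) give
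$$\|\sqrt n\,m-\tau\mu^\circ\|=O(1),\qquad \sqrt{2nK(m)}=\tau\sqrt{2n\kappa}+o(\sqrt A).$$
By continuity, some $\tau$ gives $K(m)=\kappa$, and then $|\tau-1|\sqrt{n\kappa}=o(\sqrt A)$. For this $\tau$ we have $m\in\mathcal M$ and $n\|m-\bar m\|^2=o(A)$.

The Cauchy–Schwarz inequality now gives
$$(E_m\varphi)^2\le E_{\bar m}\varphi\cdot\exp\Bigl\{n\int_0^1\frac{(m-\bar m)^2}{1-\bar m^2}\,du\Bigr\}=e^{o(A)}E_{\bar m}\varphi .$$
If $E_m\varphi\ge\beta/2$ throughout $\mathcal M$, averaging over the prior yields $E_0\varphi\bar{\mathcal L}\ge e^{-o(A)}$. This contradicts (9).

### 4.3. A test that succeeds when $\rho>1$

The main statistic is
$$T=\frac1b\int_{\mathbb R}\ln(1+V(x))\,dx=\frac1b\int_0^b\sum_{j\in\mathbb Z}\ln\bigl(1+V(x+jb)\bigr)dx. \tag{10}$$
For each $x$ the terms of the sum are independent. Jensen's inequality gives $E_0e^T\le1$.

An auxiliary statistic handles alternatives concentrated on few scales. Let $N_j$ be the number of $U_i$ in $(e^{-j-2},e^{-j-1}]$. Let $Z_j$ be the sum of the corresponding signs divided by $\sqrt{N_j}$, with $Z_j=0$ if $N_j=0$. Put
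$$T'=\frac14\sum_{0\le j\le2L}\bigl(Z_j^2-4\ln(1/a)\bigr)_+ .$$
A normalized sum of fair signs satisfies $E_0e^{Z_j^2/4}\le\sqrt2$. Hence $E_0e^{T'}\le(1+\sqrt2a)^{2L+1}\le e^{3A}$.

Reject $H_0$ when $T>A+\ln2$ or $T'>5A$. By Markov's inequality this test has level $\alpha$.

Now let $m=w(q)\in\mathcal M$. Taylor's formula at $u=1$ gives, almost everywhere,
$$2g(0)\sqrt n\,q(u)=\sum_{i=0}^pc_i(1-u)^i+\int_{(0,\infty)}k_s(u)\,d\nu(s), \tag{11}$$
with $c_i\ge0$ and a positive measure $\nu$ that is finite on bounded sets. Split the right side into pieces. Piece 0 is the polynomial, with mass $\nu_0=\sum c_i$. Piece $j\ge1$ is the integral over $(j-1,j]$, with mass $\nu_j=\nu((j-1,j])$.

Piece $j$ is at most $C\nu_je^{j/2}\mathbf 1\{u\le e^{1-j}\}$, and it is at least $c\nu_je^{j/2}$ for $u\le e^{-j-1}$. Put
$$v_j=\min(\nu_j,\sqrt n\,e^{-j/2}),\qquad H=(\ln(1/a))^{2/3},\qquad \mathcal B=\{j:v_j>H\},\qquad \Sigma=\sum_{j\in\mathcal B}v_j^2 .$$
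Note that $H\le\ln L$, $e^{CH}=a^{-o(1)}$ and $\mathcal B\subset[0,2L]$.

*Case 1: $\Sigma\ge Aa^{-1/4}$.* Since $w(x)\ge c\min(x,1)$, we have $m(u)\ge cv_je^{j/2}/\sqrt n$ for $u\le e^{-j-1}$. Given the $U_i$, the $Z_j$ are independent, with nonnegative means and variances at most 1. The conditional mean of $Z_j$ is at least $cv_j$ when $N_j\ge EN_j/2$.

For $j\in\mathcal B$ we have $EN_j\ge cH^2\to\infty$. So $\sum_{\mathcal B}v_j^2\mathbf 1\{N_j<EN_j/2\}$ has expectation $o(\Sigma)$. By the Markov and Chebyshev inequalities, $\sum_{\mathcal B}v_jZ_j\ge c\Sigma$ with probability tending to 1.

On this event $\sum_{\mathcal B}Z_j^2\ge c^2\Sigma$, by the Cauchy–Schwarz inequality. Since $|\mathcal B|\le\Sigma/H^2$, we get $4T'\ge(c^2-o(1))\Sigma>20A$, and the test rejects.

*Case 2: $\Sigma<Aa^{-1/4}$.* Write (11) as $\mu_1+\mu_2$, where $\mu_1$ consists of the pieces with $1\le j\le L'$ and $j\notin\mathcal B$. For these pieces $\sqrt ne^{-j/2}>H$, so $\nu_j\le H$. In particular $\sup\mu_1/\sqrt n\le CH\epsilon\to0$.

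Let $\sum'$ denote summation over the remaining pieces. Then
$$\min(\mu_2,\sqrt n)\le C{\sum}'v_je^{j/2}\mathbf 1\{u\le e^{1-j}\}.$$
Outside $\mathcal B$ we have $v_j^2\le\min(H^2,ne^{-j})$, and $\ln n\le L+\ln L$. Therefore
$$\|\min(\mu_2,\sqrt n)\|^2\le C{\sum_{i,j}}'v_iv_je^{-|i-j|/2}\le C{\sum}'v_j^2\le C(\Sigma+H^2L^{1/4})=o(n\kappa).$$
Using (2) and the fact that $\omega$ is bounded and Lipschitz, we obtain
$$\sqrt{2n\kappa}\le\sqrt n\,\|\omega(q)\|\le(1+o(1))\|\mu_1\|+o(\sqrt{n\kappa}).$$
Also $\sqrt n\,m\ge(1-o(1))\mu_1$, because $w$ is increasing. Thus a multiple $\mu=(1-o(1))\mu_1$ satisfies
$$\mu/\sqrt n\le m,\qquad \|\mu\|^2\ge(1-o(1))\,2n\kappa .$$
The statistic $T$ is nondecreasing in each sign $S_i$. It therefore suffices to show that $T>A+\ln2$ with probability tending to 1 under the alternative $\mu/\sqrt n$. Expectations below refer to this alternative.

Put $Y(s)=\langle\mu,k_s\rangle$ and $\bar Y(s)=\langle\mu,\bar k_s\rangle$. By (3), $0\le\bar Y\le Y\le CH$. Direct integration gives
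$$\int_{\mathbb R}k_s(u)\,ds=cu^{-1/2},\qquad \int_{\mathbb R}(k_s-\bar k_s)(u)\,ds\le Ce^{-d/2}u^{-1/2}.$$
Hence $\int(Y-\bar Y)\le Ce^{-d/2}\int Y$, and
$$\int_{\mathbb R}(e^{zY}-e^{z\bar Y})\,ds\le Ce^{CH-d/2}\int_{\mathbb R}(e^{zY}-1)\,ds .$$
The factor in front of the last integral tends to zero. By (3), the integral of $e^{zY}-1$ outside $[0,L']$ is at most $CHe^{CH}=o(n\kappa)$.

Write $y_s=e^{z\bar Y(s)}-1$ and $M=\int_0^{L'}y_s\,ds$. Lemma 1 and (8) now yield
$$\lambda M\ge(2\rho^2-o(1))A. \tag{12}$$

By (7), $E\mathcal E(s)-1=y_s$ and
$$
\begin{aligned}
E(\mathcal E(s)-1)(\mathcal E(t)-1)&=y_sy_t+(1+y_s)(1+y_t)\bigl(e^{z^2\langle\bar k_s,\bar k_t\rangle}-1\bigr)\\
&\le e^{z^2R(s-t)}-1+e^{CH}(y_s+y_t).
\end{aligned}
$$
Integrating, and using $\lambda be^{CH}\to0$, we find
$$\frac1b\int EV(x)\,dx=(1-d/b)\lambda M,$$
$$\frac1b\int EV(x)^2dx\le\lambda^2\bigl(L\Lambda(z^2)+4be^{CH}M\bigr)=2\rho^2A+o(\lambda M).$$

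For $x\ge-\pi_0$ we have $\ln(1+x)\ge x-x^2/(2(1-\pi_0)^2)$ and $|\ln(1+x)|\le2|x|$. Together with the independence in (10), these bounds give
$$ET\ge(1-o(1))\lambda M-\rho^2A,\qquad \operatorname{Var}T\le C\lambda M .$$
Since $\rho>1$, (12) shows that $ET-A-\ln2\ge c\lambda M\to\infty$. Chebyshev's inequality completes the proof of (i). $\square$

## 5. Guaranteed efficiency: very small levels

Here we prove part (ii), returning to nonrandom sample sizes. Put
$$B=Aa^{-\frac{2p+2}{2p+3}}=La^{\frac1{2p+3}}.$$
For $a\ge a_0$ we have $A^{1/(2p+3)}\le B\le CA$. In view of (6), it is enough to prove two statements.

- Every test has $\kappa N_\varphi(m)\ge A_m+cB$ for some $m\in\mathcal M$.
- Some test has $\kappa N_\varphi(m)\le A_m+CB$ for all $m\in\mathcal M$.

### 5.1. The loss of every test

We construct many alternatives that can be told apart, so that a test has to divide its level among them.

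Let $J=\lfloor L/2\rfloor$, $r=\lceil a^{1/(2p+3)}\rceil$ and $\tau^2=c_0\kappa/J$, where $c_0$ is a small constant. Start from
$$q_0(u)=\tau\bigl[(u+2^{-J})^{-1/2}-(1+2^{-J})^{-1/2}\bigr].$$
On $I_j=(2^{-j},2^{1-j}]$, $1\le j\le J$, it satisfies
$$(-1)^iq_0^{(i)}\ge c\tau2^{j/2+ij},\qquad 1\le i\le p+1 .$$

Divide each $I_j$ into $r$ equal cells. Fix a nonzero smooth function $\zeta$ with compact support in $(0,1)$. On each cell of $I_j$, either leave $q_0$ unchanged or add $\tau2^{j/2}r^{-p-1}$ times the copy of $\zeta$ rescaled to that cell. If the first $p+1$ derivatives of $\zeta$ are small enough, the displayed inequalities persist with $c/2$. All the resulting functions $q$ then correspond to densities in $\mathcal F_p$.

These functions are uniformly small and satisfy $\|q\|^2\le C\tau^2J$. So $K(w(q))<\kappa$ if $c_0$ is small. Add to each of them a term $t(1-2^Ju)_+^{p+1}$, with $t>0$ chosen so that $K=\kappa$. This is possible by continuity, because the limit of $K$ as $t\to\infty$ is at least $2^{-J}\ln2>\kappa$. The added term vanishes on all the cells.

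There are $Jr\asymp B$ cells. By the Varshamov–Gilbert bound, we can choose $2^{Jr/8}$ of these alternatives, any two of which differ on at least $Jr/8$ cells. Since $g(0)>0$, any two of them satisfy
$$\|m-m'\|^2\ge cJr\cdot\tau^2r^{-2p-3}\ge c\kappa B/A .$$
Their Hellinger affinity for one observation is
$$\int_0^1\cos\frac{\arcsin m-\arcsin m'}2\,du\le1-c\|m-m'\|^2 .$$
For $n_0=\lceil A/(2\kappa)\rceil$ observations it is therefore at most $e^{-c_2B}$, with some $c_2>0$.

Keep $M=\lceil e^{c_1B}\rceil$ of the alternatives, say $m_1,\dots,m_M$, where $c_1\le c_2/2$ is small. Maximum likelihood on the first $n_0$ observations defines disjoint events $D_j$ with
$$P_{m_j}(D_j^c)\le Me^{-c_2B}\le1/A .$$

Let $\varphi$ be any test of level $\alpha$. Let $n_j$ be the least integer with $n_j\kappa\ge\lceil A_{m_j}+c_1B/4\rceil$. Since $A_m=A+O(\sqrt A)$, the $n_j$ exceed $n_0$ and take at most $A$ distinct values. Hence $\sum_jE_0\varphi_{n_j}\mathbf 1_{D_j}\le A\alpha$, and some $j$ satisfies
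$$E_0\varphi_{n_j}\mathbf 1_{D_j}\le A\alpha/M .$$
For this $j$, the number $\Delta=n_j\kappa-A_{m_j}$ lies in $[c_1B/4,\,c_1B/4+2]$. A change of measure and (5) give
$$E_{m_j}\varphi_{n_j}\le P_{m_j}(D_j^c)+P_{m_j}\bigl(\ell_{n_j}>A+\tfrac32\Delta\bigr)+\frac{Ae^{3\Delta/2}}M\le\beta-\frac1A .$$
Thus $\kappa N_\varphi(m_j)>A_{m_j}+c_1B/4$.

### 5.2. A test with this loss

We use the following bracketing bound, see Gao and Wellner [4]; the case $p=0$ is classical. For each $\eta>0$, the $(p+1)$-monotone functions from $(0,1)$ to $[0,1]$ can be covered by $\exp(C\eta^{-1/(p+1)})$ brackets of $L^2$-size $\eta$. We need only the lower ends of the brackets, which may be taken nonnegative. After rescaling, the bound applies on any interval, with the error measured in root mean square.

**Lemma 3.** *For $0<\eta\le1/2$ there is a set $\mathcal N$ of functions from $(0,1)$ to $[0,1)$, with $\ln|\mathcal N|\le CL\eta^{-1/(p+1)}$, such that for each $m\in\mathcal M$ some $\tilde m\in\mathcal N$ satisfies*
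$$\int_0^1\frac{(m-\tilde m)^2}{1-\tilde m^2}\,du\le C_1\kappa\eta^2 .$$

*Proof.* We take $\tilde m=w(\tilde q)$ with $0\le\tilde q\le q$. By convexity of arcsin, the integrand is then at most $(\omega(q)-\omega(\tilde q))^2$.

By (2) and monotonicity, $u\,m^2(u)\le2\kappa$. So there is an integer $J$, independent of $m$, such that $2^{-J}\asymp\kappa$ and $q\le1$ on $[2^{-J-1},1)$. On that interval $q\le Cm$, whence
$$\sum_{j=1}^J2^{-j}q^2(2^{-j})\le C\kappa .$$
The positive integers $l_j=\lfloor q(2^{-j})\sqrt{J2^{-j}/\kappa}\rfloor+1$ therefore satisfy $\sum l_j^2\le CJ$. There are at most $e^{CJ}$ such vectors.

Given the vector, $q$ is bounded by $l_j\sqrt{2^j\kappa/J}$ on $(2^{-j},2^{1-j}]$. Apply the bracketing bound on each of these intervals with relative accuracy $\eta$. As $\omega$ is Lipschitz, the total squared error is at most $C\eta^2\kappa\sum l_j^2/J\le C\kappa\eta^2$. The logarithm of the number of choices is at most $CJ\eta^{-1/(p+1)}$.

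It remains to treat $(0,2^{-J})$. Rescale it to $(0,1)$, where a squared error $C\eta^2$ is now allowed. Let $i_0=\lceil\delta^{-1}\log_2(1/\eta)\rceil$. The sets
$$\{q\le1\},\qquad \{2^{i-1}<q\le2^i\}\quad(1\le i\le i_0),\qquad \{q>2^{i_0}\}$$
are intervals. Shrink them so that their endpoints lie on a grid of mesh $\eta^2/(i_0+2)$, and put $\tilde q=0$ on what is left over. This costs $C\eta^2$ in squared error and $C\ln^2(1/\eta)$ in the logarithm of the number of choices.

On the first interval use a lower bracket of accuracy $\eta$. On the interval with index $i$, use a lower bracket of relative accuracy $2^{i\delta}\eta$, raised to $2^{i-1}$ wherever it is smaller. On the last interval put $\tilde q=2^{i_0}$.

By Condition 2, $\omega'\le C2^{-i(1+\delta)}$ on $[2^{i-1},2^i]$, and $\omega(\infty)-\omega(2^{i_0})\le C\eta$. So the root mean square error in $\omega(q)$ is at most $C\eta$ on every interval. The logarithm of the number of choices of brackets is at most
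$$C\sum_{i\ge0}(2^{i\delta}\eta)^{-1/(p+1)}\le C\eta^{-1/(p+1)}.\qquad\square$$

Take $\eta=c\,a^{-(p+1)/(2p+3)}$, with $c$ so small that $\eta\le1/2$ and $C_1\eta^2\le1/4$. Then $\ln|\mathcal N|+A\eta^2\le CB$. Reject $H_0$ when
$$\frac1{|\mathcal N|}\sum_{\tilde m\in\mathcal N}\mathcal L[\tilde m]\ge\frac1\alpha .$$
This test has level $\alpha$ by Markov's inequality.

For $m$ and $\tilde m$ as in Lemma 3, $E_m(\mathcal L[m]/\mathcal L[\tilde m])\le\exp(C_1n\kappa\eta^2)$. By Markov's inequality again, the power is at least
$$P_m\bigl(\ell_n>A+\ln|\mathcal N|+C_1n\kappa\eta^2+\ln A\bigr)-1/A .$$
Suppose that $\Delta=n\kappa-A_m\ge C_2B$, with $C_2$ large. Then
$$\ln|\mathcal N|+C_1n\kappa\eta^2+\ln A\le CB+\Delta/4\le\Delta/2 .$$
Choose $C_0\ge2$ so that $A_m+C_2B+1\le C_0A$ for all $m$. By (5), the power is at least $\beta$ whenever $A_m+C_2B\le n\kappa\le C_0A$. For larger $n$, use only the first $\lfloor C_0A/\kappa\rfloor$ observations.

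The resulting test has $\kappa N_\varphi(m)\le A_m+C_2B+1$ throughout $\mathcal M$. This completes the proof of the Theorem. $\square$

## 6. Guaranteed efficiency: examples and discussion

Four of the five densities in [3] belong to every class $\mathcal F_p$: the normal, logistic, uniform and Student-5 densities. Indeed, $y(v)=Q(1-v)$ solves $y'=1/(2f(y))$. In these four cases $1/f$ is proportional, on the support, to
$$e^{x^2/2},\qquad 1+\cosh x,\qquad 1,\qquad (1+x^2)^3 .$$
All derivatives of these functions are nonnegative for $x\ge0$, and by induction so are all derivatives of $y$. The fifth density, the arcsine, belongs only to $\mathcal F_0$.

The integrated tests of [3] guarantee no positive local efficiency on any of these classes. Their local indices are bounded by a constant times $\sup_x(\int_{-\infty}^xuf(u)\,du)^2$. Their local Bahadur efficiencies are therefore at most
$$C\Bigl(\int_0^1Q\,du\Bigr)^2\Big/\int_0^1Q^2du .$$
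For $Q(u)=(1-u)^k$ with a positive integer $k$, the density lies in every $\mathcal F_p$. The bound then equals $C(2k+1)/(k+1)^2$, which tends to zero.

We turn to the constants. Formula (3) gives
$$R_0(s)=e^{-|s|/2},\qquad R_1(s)=\tfrac12\bigl(3e^{-|s|/2}-e^{-3|s|/2}\bigr).$$
As $p\to\infty$, $R_p(s)\to1/\cosh(s/2)$. Let $\gamma_\infty$ be defined by (4) for this limit. Numerical minimization gives Table 1.

**Table 1.** Constants and exponents in the Theorem.

| Class of densities | $z^2$ | $\gamma_p$ | $e_p/\sqrt a$ as $a\to0$ | Order of $1-e_p$ as $a\to\infty$ |
|---|---|---|---|---|
| Symmetric, $p=0$ | 2.49 | 3.57 | 2.67 | $a^{-2/3}$ |
| Symmetric unimodal, $p=1$ | 2.20 | 5.50 | 3.32 | $a^{-4/5}$ |
| $\mathcal F_2$ | 2.16 | 6.01 | 3.47 | $a^{-6/7}$ |

The classes are nested, so part (i) shows that $\gamma_p$ is nondecreasing. Dominated convergence then gives $\gamma_p\le\gamma_\infty\approx6.84$. Thus, as $a\to0$, unimodality raises the guaranteed efficiency by about 24%, and no fixed order $p$ raises it by more than 39%.

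In Bahadur's setting, $\kappa$ is small but fixed and $\alpha\to0$. Part (ii) then says that the best test needs, in the worst case, an excess of observations of exact order $N_*^{1/(2p+3)}$. In finite-dimensional exponential families the corresponding excess is typically logarithmic [10].

The tests above are designed for asymptotics, and we make no claim about small samples. We have not determined the constant in part (ii), nor whether $e_p$ has a limit when $a$ is held fixed.

## 7. Conditions of uniform optimality

In [3], local optimality is a property of one test at one density. The Theorem, applied along subsequences, gives the condition under which one test can be optimal for a whole class.

**Corollary 1.** *Under the assumptions of the Theorem, let $\alpha,\kappa\to0$. Then $e_p(\alpha,\kappa)\to1$ if and only if $\ln\alpha/\ln\kappa\to\infty$. Likewise, $e_p(\alpha,\kappa)\to0$ if and only if $\ln\alpha/\ln\kappa\to0$.*

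The local efficiencies in [3] do not depend on $G$, which might suggest that ignorance of $G$ costs nothing. In the uniform sense it costs as much as ignorance of $f$, even for tests tailored to $f$.

**Corollary 2.** *Fix a symmetric density $f$ and a power $\beta\in(0,1)$. Define the guaranteed efficiency by taking the supremum over all tests of level $\alpha$, and the infimum over all alternatives (1) with $K=\kappa$ in which $G$ is any symmetric distribution function with a positive density. Then both parts of the Theorem hold with $p=0$.*

*Proof.* For fixed $f$, every test is almost surely a function of the $(U_i,S_i)$.

Each alternative in question has the form $m=2\Phi(q)-1$ with $q$ finite, nonnegative and nonincreasing. For $p=0$ and $G=\Phi$, Sections 4.3 and 5.2 used no other property of $m$ besides $K(m)=\kappa$. So the same tests apply.

Conversely, for any given test, Sections 4.2 and 5.1 provide a sample size and a nonincreasing $m$, with $K(m)=\kappa$, at which the power is less than $\beta$. The function $x\mapsto m(2F(-x))$ is nondecreasing for $x>0$. Hence $m$ is an $L^1$-limit of functions $2G_k(Q)-1$, where the $G_k$ are symmetric and have positive densities.

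The information of these approximations tends to $\kappa$. Adjust $\theta$ to make it exactly $\kappa$. The adjustment changes the function in the same direction at every point, and $\psi(x)-\psi(y)\ge(x-y)^2/2$ for $x\ge y\ge0$. So the adjusted functions still converge to $m$ in $L^1$.

Both $A_m$ and the power at a given sample size are continuous in $m\in L^1$. By (6), the same bounds on the efficiency follow. $\square$
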